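\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1.0in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{\textbf{Kantorovich's theorem on Riemannian manifolds is robust up to and including the critical case}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a vector field on a complete Riemannian manifold satisfy Kantorovich's hypotheses at $p_0$ with a majorant function $f$, and let $\Gamma=\sup(-f)$. Bittencourt and Ferreira proved that Newton's method converges from all points at distance less than $\Gamma/2$ from $p_0$. This radius vanishes in the critical case $\Gamma=0$. We prove convergence from a ball whose radius stays bounded away from zero as $\Gamma\to0$, the case $\Gamma=0$ included. The lower bound depends on $f'$, on the geometry around $p_0$ and, logarithmically, on the condition number of the derivative at $p_0$. In Euclidean space it depends on $f'$ alone. In particular, the classical condition $2\beta L\le1$ gives a radius $c/L$ with $c$ absolute, which is optimal up to the value of $c$. The inner product is essential: in Banach spaces the best radius tends to zero, exactly like $1/\log(1/\Gamma)$.
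\end{abstract}

\section{Introduction}

Kantorovich's theorem certifies the convergence of Newton's method from data at a point $p_0$. In its classical form it requires $2\beta L\le1$, where $\beta$ bounds the first Newton step and $L$ is an affine invariant Lipschitz constant of the derivative. In computations the iteration is often started near the certified point rather than at it. One then needs to know how far the starting point may be moved.

The theorem was carried over to vector fields on Riemannian manifolds by Ferreira and Svaiter \cite{FS02}. General majorant conditions in this setting are due to Alvarez, Bolte and Munier \cite{ABM} and to Li and Wang \cite{LW}. For a majorant function $f$ with $\Gamma:=\sup(-f)>0$, convergence from every point of $B(p_0,\Gamma/2)$ was proved by Ferreira and Svaiter \cite{FS12} in Banach spaces and by Bittencourt and Ferreira \cite[Theorem~1]{BF} on manifolds. Under a Lipschitz condition this radius is $(1-2\beta L)/(4L)$. Argyros, Jidesh and George \cite{AJG} refine results of this type by using additional information on restricted domains. Ezquerro and Hern\'andez-Ver\'on \cite{EH} look for balls that Newton's iteration maps into themselves, an approach which under a Lipschitz condition needs $\beta L\le1/6$. To our knowledge, all the radii that have been derived from Kantorovich's hypotheses alone tend to zero with $\Gamma$.

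There is a natural obstacle. The proofs in \cite{BF,FS12} verify Kantorovich's hypotheses at the new starting point, and so they spend the margin $\Gamma$. When $\Gamma=0$ there is no margin, and the derivative at the solution may be singular. Convergence to singular solutions from conical or starlike regions is known from the work of Reddien \cite{Re}, Griewank \cite{Gr} and Oberlin and Wright \cite{OW}. Those results assume extra smoothness and regularity at the solution, and their regions depend on the particular equation.

We show that the margin is not needed: the radius can be chosen independently of $\Gamma\ge0$. We follow the perturbed sequence through the invariant sets introduced in \cite{FS02}, and measure its distance to these sets relative to the current scale. The triangle inequality lets this relative distance $\theta$ grow by $O(\theta^2)$ per step, which already gives a radius of order $1/\log(1/\Gamma)$. To remove the logarithm we use the inner product. As long as convergence is slow, the vector field must nearly agree with its majorant along a line. We prove that Newton's iteration then does not increase the angle with that line, up to summable errors.

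Section~\ref{sec:aux} fixes the notation, and Section~\ref{sec:main} states the main theorem. Section~\ref{sec:tools} contains the one-step estimates, and Section~\ref{sec:proof} completes the proof. Section~\ref{sec:special} treats the conditions of Lipschitz and Smale, together with the Banach space case. Section~\ref{sec:final} lists what remains open.

\subsection{Notation and auxiliary results}\label{sec:aux}

Throughout, $\M$ is a smooth, connected, complete, finite dimensional Riemannian manifold with distance $d$ and Levi-Civita connection $\nabla$. Open and closed balls are written $B(p,r)$ and $B[p,r]$. We use $|\cdot|$ for vectors and $\|\cdot\|$ for operators. Parallel transport along a curve $\xi$ from $\xi(a)$ to $\xi(b)$ is $P_{\xi,a,b}$. For $x\in T_p\M$, $P_x$ is the transport from $p$ to $\exp_px$ along $r\mapsto\exp_p(rx)$. The right derivative is denoted by $D^+$.

The geometry enters our constants only through the next lemma.

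\begin{lemma}\label{le:geo}
Given $p_0\in\M$ and $T>0$, there are $r_0>0$ and $\kappa\ge0$ such that the following holds for all $p\in B[p_0,T]$.
\begin{itemize}
\item[a)] The injectivity radius at $p$ is at least $4r_0$. In normal coordinates at $p$, let $|x|,|y|,|v|\le r\le r_0$. Then the Christoffel form at $x$ has norm at most $\kappa r$, and
\[
d(x,y)\le(1+\kappa r^2)|x-y|,\qquad |\exp_xv-x-v|\le\kappa r^3 .
\]
Parallel transport along a minimizing geodesic from $x$ to $y$ differs from the identity by at most $\kappa r^2$.
\item[b)] If $x,v,v'\in T_p\M$ have norms at most $r\le3T$ and $q=\exp_px$, then
\[
d\big(\exp_q(P_xv'),\exp_pv\big)\le|x+v'-v|+\kappa r^2\big(|x|+|v'-v|\big).
\]
\end{itemize}
In Euclidean space one can take $r_0=\infty$ and $\kappa=0$.
\end{lemma}
\begin{proof}
By smoothness and compactness, the injectivity radius is bounded below on $B[p_0,T]$ and the following estimates are uniform in $p$. In normal coordinates the metric is $I+O(r^2)$ and the Christoffel symbols are $O(r)$. Integrating the equations of geodesics and of parallel transport gives a).

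By a), the smooth map $\Xi(x,v')=\exp_p^{-1}\exp_q(P_xv')-x-v'$ is $O(r^3)$ near the origin, so its derivative is $O(r^2)$. Since $\Xi(0,v')=0$, we get $\Xi=O(r^2|x|)$. With the distance bound in a), this gives b) for small $r$. For $r$ bounded away from zero, b) holds after enlarging $\kappa$, because $(x,v')\mapsto\exp_q(P_xv')$ is Lipschitz on compact sets.
\end{proof}

\section{A uniformly robust Kantorovich theorem}\label{sec:main}

Let $\Omega\subseteq\M$ be open, and let $X$ be a vector field that is continuous on $\bar\Omega$ and $C^1$ on $\Omega$. Fix $p_0\in\Omega$ with $A:=\nabla X(p_0)$ nonsingular, and put $\chi:=\|A\|\,\|A^{-1}\|$. Where $\nabla X(p)$ is nonsingular, we write
\[
V(p):=-\nabla X(p)^{-1}X(p),\qquad N(p):=\exp_pV(p).
\]
For a curve $\xi$ starting at $p_0$, set
\[
X_\xi(s):=A^{-1}P_{\xi,s,0}X(\xi(s)),\qquad G_\xi(s):=A^{-1}P_{\xi,s,0}\nabla X(\xi(s))P_{\xi,0,s}.
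\]
We use the majorant condition of \cite{BF}, which goes back to \cite{ABM}.

\begin{definition}
The class $\mathcal G_3(p_0,R)$ consists of the unit speed curves of length less than $R$ that start at $p_0$ and are made of at most three geodesic pieces, all but the last of which are minimizing. A $C^1$ function $f:[0,R)\to\R$ is a majorant function for $X$ at $p_0$ with respect to this class if $B(p_0,R)\subseteq\Omega$,
\begin{equation}\label{eq:mc}
\|G_\xi(b)-G_\xi(a)\|\le f'(b)-f'(a)
\end{equation}
for all $\xi\in\mathcal G_3(p_0,R)$ and $a\le b$ in the domain of $\xi$, and
\begin{itemize}
\item[{\bf h1.}] $f(0)>0$ and $f'(0)=-1$;
\item[{\bf h2.}] $f'$ is convex and strictly increasing;
\item[{\bf h3.}] $f$ has a zero in $(0,R)$.
\end{itemize}
\end{definition}

Let $t_*$ be the smallest zero of $f$, and define
\[
\bar t:=\sup\{t\in[0,R):f'(t)<0\},\qquad \Gamma:=\sup_{[0,R)}(-f)=-\lim_{t\uparrow\bar t}f(t)\ge0 .
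\]
Condition {\bf h4} of \cite{BF} says that $\Gamma>0$. We do not assume it. The uniform radius is obtained under the condition
\begin{itemize}
\item[{\bf h5.}] there is $\bar L$ such that $|f'(t)|\le\bar L(\bar t-t)$ for all $t\in[0,\bar t)$.
\end{itemize}
By convexity, {\bf h5} holds whenever $f'$ has a zero in $(0,R)$. In particular, it is automatic when {\bf h4} fails. It also holds for the majorants of Lipschitz, Smale and Nesterov--Nemirovskii used in \cite{BF}.

\begin{theorem}\label{th:main}
Let $f$ be a majorant function for $X$ at $p_0$ with respect to $\mathcal G_3(p_0,R)$, and assume that $|A^{-1}X(p_0)|\le f(0)$. Then $X$ has exactly one zero $p_*$ in $B[p_0,\bar t]$. Let $\rho$ be any of the following radii, where $1/0:=\infty$.
\begin{itemize}
\item[i)] The solution $\rho\in[0,\bar t)$ of $f(\rho)=f(0)-\Gamma/2$.
\item[ii)] If {\bf h5} holds,
\[
\rho=\frac{c}{\log\big(2+\min\{\chi,1/\Gamma\}\big)}\ \ge\ \frac{c}{\log(2+\chi)},
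\]
where $c>0$ depends only on $\M$, $p_0$ and $f'|_{[0,\bar t)}$.
\item[iii)] If {\bf h5} holds and $\M$ is a Euclidean space of any dimension, $\rho=c$, where $c>0$ depends only on $f'|_{[0,\bar t)}$.
\end{itemize}
Then, for every $q_0\in B[p_0,\rho]$, the sequence $q_{k+1}=N(q_k)$ is well defined, stays in $B(p_0,\bar t)$ and satisfies
\begin{equation}\label{eq:lin}
d(q_k,p_*)\le9\,\bar t\,(2/3)^k,\qquad k=0,1,\ldots.
\end{equation}
If $\Gamma>0$, the convergence is $Q$-quadratic:
\begin{equation}\label{eq:quad}
d(q_{k+1},p_*)\le\Big(\frac{D^+f'(t_*)}{2|f'(t_*)|}+o(1)\Big)\,d(q_k,p_*)^2,\qquad k\to\infty .
\end{equation}
\end{theorem}

\begin{remark}
Items ii) and iii) are the main assertions. Their constants $c$ depend neither on $X$ nor on $f(0)$, and hence not on $\Gamma$. Item i) is elementary. Since $f(t)>f(0)-t$ for $t>0$, it gives $\rho>\Gamma/2$ whenever $\Gamma>0$. Thus the ball of \cite[Theorem~1]{BF} is enlarged in every case covered there. The constant in \eqref{eq:quad} is also smaller than the one given there for any positive radius.
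\end{remark}

\section{Newton's method near the Kantorovich sets}\label{sec:tools}

In Sections~\ref{sec:tools} and~\ref{sec:proof} the hypotheses of Theorem~\ref{th:main} are in force, and Lemma~\ref{le:geo} is used with $T=\bar t$. Unless stated otherwise, constants $C$ and those implicit in $O(\cdot)$ depend only on $r_0$, $\kappa$ and $f'|_{[0,\bar t)}$.

\subsection{The majorant function}

We raise $f$ until it is critical and measure the variable backwards from $\bar t$. For $0<u\le\bar t$, let
\[
\varphi(u):=f(\bar t-u)+\Gamma=\int_0^u|f'(\bar t-s)|\,ds,\qquad
\sigma(u):=\frac{\varphi(u)}{\varphi'(u)},\qquad u^+:=u-\sigma(u).
\]
These quantities depend only on $f'$. The function $\varphi'$ is positive, concave and strictly increasing, and $\varphi'(\bar t)=1$. Hence
\[
\varphi'(u)\ge u/\bar t,\qquad u/2\le\sigma(u)<u,\qquad 0<u^+\le u/2 .
\]
The rescaled function $\psi_u(s):=\varphi(us)/(u\varphi'(u))$ satisfies $\psi_u'(1)=1$ and $\psi_u(1)=\sigma(u)/u$. Under {\bf h5} it approaches $s^2/2$ with summable errors.

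\begin{proposition}\label{pr:maj}
Assume {\bf h5}. Then $u^+\ge u/(2\bar L\bar t)$, and there is a function $\nu\ge0$ on $(0,\bar t]$, depending only on $f'$, such that:
\begin{itemize}
\item[a)] $|\psi_u(1)-1/2|\le\nu(u)$, and if $u\le\bar t/4$, then $|\psi_u''-1|\le\nu(u)$ a.e.\ on $[1/8,2]$;
\item[b)] $\nu(u)\to0$ as $u\to0$, and $\sum_k\nu(u_k)\le C$ whenever $u_{k+1}\le2u_k/3$ for all $k$.
\end{itemize}
\end{proposition}
\begin{proof}
From $\varphi'(s)\le\bar Ls$ we get $u^+\varphi'(u)=\int_0^u[\varphi'(u)-\varphi'(s)]\,ds\ge\varphi'(u)^2/(2\bar L)$, which gives the first claim. The functions
\[
\lambda(u):=\frac{\varphi'(u)}u,\qquad \mu(u):=\frac{2\varphi(u)}{u^2}=\int_0^12s\lambda(su)\,ds
\]
are nonincreasing, and $1/\bar t\le\lambda\le\mu\le\bar L$. Put $\nu(u)=1$ for $u>\bar t/4$, where a) is trivial. Otherwise put
\[
\nu(u):=2\bar t\,\big[\lambda(u/8)-\lambda(4u)+\mu(u)-\mu(2u)\big].
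\]
By concavity of $\varphi'$, a.e.\ on $[u/8,2u]$,
\[
\lambda(u/8)\ge\varphi''\ge\frac{\varphi'(4u)-\varphi'(2u)}{2u}\ge2\lambda(4u)-\lambda(u).
\]
This gives the bound on $\psi_u''(s)=\varphi''(us)/\lambda(u)$. Next, $\varphi(2u)\le\varphi(u)+\frac32u^2\lambda(u)$, which is equivalent to $\mu(u)-\lambda(u)\le\frac43[\mu(u)-\mu(2u)]$. This gives the bound on $\psi_u(1)=\mu(u)/(2\lambda(u))$.

Item b) holds because $\lambda$ and $\mu$ are bounded and monotone, no point lies in more than nine of the intervals $[u_k/8,4u_k]$, and at most four $u_k$ exceed $\bar t/4$.
\end{proof}

\subsection{Comparison of the vector field with the majorant function}

Since $G_\xi(0)=I$, condition \eqref{eq:mc} gives $\|G_\xi(s)-I\|\le1-|f'(s)|$ for $s<\bar t$. Therefore
\begin{equation}\label{eq:acc}
\|G_\xi(s)^{-1}\|\le1/|f'(s)|,\qquad \ip{G_\xi(s)z}{z}\ge|f'(s)|\,|z|^2,
\end{equation}
and $\nabla X$ is nonsingular on $B(p_0,\bar t)$, with $\|\nabla X\|\le2\|A\|$.

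We take one fact from the literature: under our hypotheses, $X$ has exactly one zero $p_*$ in $B[p_0,t_*]$; see \cite[Theorem~2 and Lemma~9]{BF} and \cite{ABM}. Along a minimizing geodesic $\xi$ from $p_0$, integration of \eqref{eq:acc} gives $\ip{X_\xi(s)}{\xi'(0)}\ge-f(s)$. By continuity, this excludes zeros at distances in $(t_*,\bar t]$. So $p_*$ is the only zero in $B[p_0,\bar t]$. Put
\[
\varepsilon:=\bar t-d(p_0,p_*).
\]
As $|f'|\le1$ on $[0,\bar t)$, we have $\varepsilon\ge\bar t-t_*\ge\Gamma$.

We shall use the following construction several times. Let $d(p_0,p)\le\bar t-u$, $x\in T_p\M$ and $|x|\le b<u$. Let $\xi$ consist of a minimizing geodesic from $p_0$ to $p$, followed by the geodesic $r\mapsto\exp_p(rx)$, $0\le r\le1$. Identify $T_p\M$ with $T_{p_0}\M$ by transport along $\xi$, and let $X_r,G_r$ be the values of $X_\xi,G_\xi$ at $\exp_p(rx)$. An increment of $f'$ does not decrease when its interval is lengthened or moved to the right. Hence, for $0\le s\le r\le1$,
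\begin{equation}\label{eq:basic}
\frac{d}{dr}X_r=G_rx,\qquad \|G_r-G_s\|\le\varphi'(u-sb)-\varphi'(u-rb),\qquad \|G_r^{-1}\|\le\frac1{\varphi'(u-rb)} .
\end{equation}

The sets of \cite{FS02}, formed with the majorant $f+\Gamma$, are
\[
K(u):=\{p:\ d(p_0,p)\le\bar t-u,\ |V(p)|\le\sigma(u)\},\qquad0<u\le\bar t .
\]
Note that $p_0\in K(\bar t)$. The next lemma is essentially known \cite{ABM,BF,FS02}. We prove it in the form that we need.

\begin{lemma}\label{le:K}
Let $p\in K(u)$. Then $N(p)\in K(u^+)$, and for each $u'\in(0,u]$ there is $p'\in K(u')$ with $d(p,p')\le u-u'$. Moreover,
\[
d(N^k(p),p_*)\le2^{-k}u\quad(k\ge0),\qquad d(p_0,p)\ge\bar t-\varepsilon-u .
\]
\end{lemma}
\begin{proof}
Use \eqref{eq:basic} with $x=V(p)$ and $b=\sigma=\sigma(u)$. Since $X_0=-G_0x$,
\[
X_r+(1-r)G_rx=(1-r)(G_r-G_0)x+\int_0^r(G_s-G_0)x\,ds .
\]
Estimating the right side and using $\sigma\varphi'(u)=\varphi(u)$, we obtain
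\begin{equation}\label{eq:res}
|X_r+(1-r)G_rx|\le\varphi(u-r\sigma)-(1-r)\sigma\varphi'(u-r\sigma).
\end{equation}
Thus $|G_r^{-1}X_r|\le\varphi(u-r\sigma)/\varphi'(u-r\sigma)$, and $\exp_p(rx)\in K(u-r\sigma)$ for $0\le r\le1$. This proves the first assertion, and the second follows by iteration.

The sequence $N^k(p)$ is therefore Cauchy, and its $k$-th term is within $2^{-k}u$ of the limit. The limit lies in $B[p_0,\bar t]$ and is a zero, because $|X|\le2\|A\|\,|V|$. So it is $p_*$. The last inequality follows from $d(p,p_*)\le u$.
\end{proof}

\begin{lemma}\label{le:step}
Let $p\in K(u)$ and $q=\exp_px$, where $|x|=d(p,q)\le\theta u$ and $\theta\le1/2$. Then $z:=x+P_x^{-1}V(q)-V(p)$ satisfies
\begin{equation}\label{eq:z}
|z|\le\frac{\theta}{1-\theta}\big(\sigma(u)+\theta u\big),
\end{equation}
and $|V(q)|\le3u$. If $u\le\varepsilon/12$, then $q\in K(\varepsilon/2)$. If {\bf h5} holds, then
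\begin{equation}\label{eq:crude}
d(N(q),N(p))\le\big[(1+C\nu(u)+Cu^2)\,\theta+C\theta^2\big]\,u^+ .
\end{equation}
\end{lemma}
\begin{proof}
Use \eqref{eq:basic} with $b=\theta u$. From $X_0=-G_0V(p)$ and $X_1=-G_1P_x^{-1}V(q)$ we get
\[
G_1z=\int_0^1(G_1-G_r)x\,dr-(G_1-G_0)V(p).
\]
Concavity gives $\varphi'(u-\theta u)\ge(1-\theta)\varphi'(u)$, so $\|G_1^{-1}\|\,\|G_1-G_r\|\le\theta/(1-\theta)$. This proves \eqref{eq:z}, and $|V(q)|\le|z|+|x|+|V(p)|\le3u$.

If $u\le\varepsilon/12$, then $d(p_0,q)\le d(p_0,p_*)+2u\le\bar t-\varepsilon/2$ and $|V(q)|\le\varepsilon/4\le\sigma(\varepsilon/2)$.

Finally, Lemma~\ref{le:geo}~b) gives $d(N(q),N(p))\le|z|+C\theta u^3$. By Proposition~\ref{pr:maj}, $\sigma(u)\le u^++2\nu(u)u$ and $u\le Cu^+$. Hence \eqref{eq:crude} follows from \eqref{eq:z}.
\end{proof}

\subsection{An invariant cone}

The term $C\theta^2$ in \eqref{eq:crude} limits that estimate to about $1/\theta$ steps. The next lemma will remove it. Its model is the complex function $z^2/2$, whose Newton map $z\mapsto z/2$ preserves the angle with the real axis exactly. The proof compares two Taylor expansions at a third point, a device familiar from $C^{1,1}$ extension theory \cite{LG,We}. We choose the points so that the comparisons are equalities for the model.

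\begin{lemma}\label{le:cone}
There are absolute constants $\delta_0,C_0>0$ with the following property. Let $e$ be a unit vector of a Euclidean space $H$, let $F:B(e,1/8)\to H$ be $C^1$, and let $0\le\nu,\eta\le\delta_0$. Let $\psi\in C^{1,1}[7/8,9/8]$ satisfy $|\psi(1)-1/2|\le\nu$, $\psi'(1)=1$ and $|\psi''-1|\le\nu$ a.e. Assume that, for all $x,x'\in B(e,1/8)$, $z\in H$ and $7/8<t\le t'<9/8$,
\begin{gather}
\|F'(x)-F'(x')\|\le(1+\nu)|x-x'|+\eta,\label{eq:A1}\\
\|F'(t'e)-F'(te)\|\le\psi'(t')-\psi'(t)+\eta,\qquad \ip{F'(te)z}{z}\ge(\psi'(t)-\eta)|z|^2,\label{eq:A2}\\
|F(te)-\psi(t)e|\le\eta,\qquad|F'(te)e-\psi'(t)e|\le\eta.\label{eq:A3}
\end{gather}
Let $|x-e|\le\delta_0$, $|y-e/2|\le\delta_0$ and $|F(x)+F'(x)(y-x)|\le\eta$. Then the angles $\alpha$ and $\alpha'$ that $x$ and $y$ make with $e$ satisfy
\[
\sin\alpha'\le(1+C_0\nu)\sin\alpha+C_0\sqrt\eta .
\]
\end{lemma}
\begin{proof}
In this proof all implicit constants are absolute. Write $L_b(z):=F(b)+F'(b)(z-b)$. The case $\dim H=1$ is trivial. Otherwise write
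\[
x=x_1e+wm,\qquad y=y_1e+hn,
\]
where $w,h\ge0$ and $m,n$ are unit vectors orthogonal to $e$.

By \eqref{eq:A1}, $L_x(y)-L_{x_1e}(y)=O(w+\eta)$. By \eqref{eq:A2} and \eqref{eq:A3}, $\ip{L_{x_1e}(y)}{n}\ge h/2-O(\eta)$. Hence $h=O(w+\eta)$, which proves the lemma if $w\le\sqrt\eta$. From now on $w>\sqrt\eta$, so that $h=O(w)$.

\medskip\noindent\emph{Step 1: the model.}
Identify the plane spanned by $e,m$ with $\mathbb C$, with $e=1$ and $m=i$. Put
\[
\tilde y:=y_1+ih,\qquad\omega:=\cos(\alpha+\tfrac\pi4)+i\sin(\alpha+\tfrac\pi4),\qquad\phi(z):=\tfrac12\re\big[(z/\omega)^2\big].
\]
Then $\phi(z)=|z|^2/2$ on $\R\omega$ and $\phi(z)=-|z|^2/2$ on $\R i\omega$. The linearization of $\phi$ at $b$ is $M_b(z)=\phi(z)-\phi(z-b)$. With $\ell_1:=-\sin2\alpha=O(w)$ and $\ell_2:=\cos2\alpha$, we have
\begin{equation}\label{eq:M}
M_t(z)=\ell_1(t\re z-t^2/2)+\ell_2\,t\im z\quad(t\in\R),\qquad M_x(\tilde y)=|x|\,|y|\sin(\alpha'-\alpha).
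\end{equation}

Let $z_2$ be the point of $x+\R i\omega$ with imaginary part $w/4$. Let $z_1$ be the point where $x+\R\omega$ meets the line through $z_2$ and $\tilde y$. Let $t_1$ and $t_2$ be the real points of $z_1+\R i\omega$ and $z_2+\R\omega$, respectively. Both $\alpha$ and the slope of the line through $z_2$ and $\tilde y$ are $O(w)$. So, up to errors $O(w^2)$,
\begin{equation}\label{eq:pos}
z_1=x_1-\tfrac34w+\tfrac i4w,\qquad z_2=x_1+\tfrac34w+\tfrac i4w,\qquad t_1=x_1-\tfrac12w,\qquad t_2=x_1+\tfrac12w .
\end{equation}
Thus $\tilde y=(1+\Lambda)z_1-\Lambda z_2$, where $1/4\le\Lambda w\le1/2$ if $\delta_0$ is small.

Put $Q_j(z):=\frac12(|z-x|^2+|z-t_je|^2)$ for $z\in H$. The choice of the four points gives
\[
M_x(z_1)=M_{t_1}(z_1)-Q_1(z_1),\qquad M_x(z_2)=M_{t_2}(z_2)+Q_2(z_2).
\]
Since each $M_b$ is affine, it follows that
\begin{equation}\label{eq:model}
M_x(\tilde y)=M_{t_1}(\tilde y)+\Lambda(M_{t_1}-M_{t_2})(z_2)-(1+\Lambda)Q_1(z_1)-\Lambda Q_2(z_2).
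\end{equation}

\medskip\noindent\emph{Step 2: the corresponding inequality for $F$.}
Define
\[
\ell:=\ell_1e+\ell_2n,\qquad z_1':=z_1+\frac{h(n-m)}{1+\Lambda},\qquad\gamma:=1-\ip mn,\qquad L_j:=L_{t_je}.
\]
Then $|\ell|=1$ and $y=(1+\Lambda)z_1'-\Lambda z_2$. For $z=x+O(w)$, expanding $F(z)$ at $x$ and at $t_je$ by \eqref{eq:A1} gives
\[
|L_x(z)-L_j(z)|\le Q_j(z)+O(\nu w^2+\eta w).
\]
Apply this at $z_1'$ with $j=1$ and at $z_2$ with $j=2$. As $\ip{L_x(y)}{\ell}\le\eta$, we get
\begin{equation}\label{eq:true}
\ip{L_1(y)}{\ell}+\Lambda\ip{(L_1-L_2)(z_2)}{\ell}-(1+\Lambda)Q_1(z_1')-\Lambda Q_2(z_2)\le O(\nu w+\eta).
\end{equation}

\medskip\noindent\emph{Step 3: comparison of the terms.}
Let $D:=F'(t_2e)-F'(t_1e)$ and $\tau:=\psi'(t_2)-\psi'(t_1)=(t_2-t_1)(1+O(\nu))$. We have $\|D\|\le\tau+\eta$ and $\ip{De}{e}\ge\tau-2\eta$. Hence $|D^Te-\tau e|^2\le6\tau\eta+\eta^2$, and so
\begin{equation}\label{eq:D}
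\ip{Dk}{\ell}=\ell_2\ip{Dk}{n}+O(\sqrt\eta)\qquad\text{for }k\in\{m,n\}.
\end{equation}
By \eqref{eq:A2} and \eqref{eq:A3},
\[
\ell_2\ip{F'(t_2e)n}{\ell}=\ip{F'(t_2e)\ell}{\ell}-\ell_1\ip{F'(t_2e)e}{\ell}\ge\ell_2^2\psi'(t_2)-2\eta .
\]
Together with \eqref{eq:D}, this gives $\ip{F'(t_1e)n}{\ell}\ge\ell_2[\psi'(t_1)+\tau-\ip{Dn}{n}]-O(\sqrt\eta)$. Also,
\[
\ip{L_1(y)}{\ell}=\ell_1[\psi(t_1)+\psi'(t_1)(y_1-t_1)]+h\ip{F'(t_1e)n}{\ell}+O(\eta).
\]
Here $\ell_1$ and $h$ are $O(w)$, $\psi(t_1)=t_1^2/2+O(\nu)$ and $\psi'(t_1)=t_1+O(\nu)$. Therefore
\begin{equation}\label{eq:T1}
\ip{L_1(y)}{\ell}\ge M_{t_1}(\tilde y)+\ell_2h\big(\tau-\ip{Dn}{n}\big)-O(\nu w+\sqrt\eta).
\end{equation}

For the second term, \eqref{eq:A3} gives
\[
\ip{(L_1-L_2)(z_2)}{\ell}=-\ell_1\int_{t_1}^{t_2}\psi''(t)(\re z_2-t)\,dt-\frac w4\ip{Dm}{\ell}+O(\eta).
\]
Put $a:=\Lambda w/4\in[1/16,1/8]$. Using \eqref{eq:M}, \eqref{eq:D} and $\Lambda\eta\le\sqrt\eta$, we find
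\begin{equation}\label{eq:T2}
\Lambda\ip{(L_1-L_2)(z_2)}{\ell}=\Lambda(M_{t_1}-M_{t_2})(z_2)+\ell_2a\big(\tau-\ip{Dm}{n}\big)+O(\nu w+\sqrt\eta).
\end{equation}

For the third term, $\ip{m}{n-m}=-\gamma$, $|n-m|^2=2\gamma$ and \eqref{eq:pos} give
\begin{equation}\label{eq:T3}
(1+\Lambda)[Q_1(z_1')-Q_1(z_1)]=(w-2\im z_1)h\gamma+\frac{2h^2\gamma}{1+\Lambda}=\big(\tfrac12+O(w)\big)wh\gamma .
\end{equation}
This loss is covered by the extra terms in \eqref{eq:T1} and \eqref{eq:T2}. Indeed, $|hn+am|^2=(h+a)^2-2ha\gamma$, so these two terms add up to
\[
\ell_2\big[(h+a)\tau-\ip{D(hn+am)}{n}\big]\ge\ell_2\tau\frac{ha\gamma}{h+a}-O(\eta)=\big(1+O(w+\nu)\big)wh\gamma-O(\eta).
\]
For small $\delta_0$, this is at least the quantity in \eqref{eq:T3}, up to $O(\eta)$.

Substituting \eqref{eq:T1}--\eqref{eq:T3} in \eqref{eq:true} and using \eqref{eq:model}, we conclude that $M_x(\tilde y)\le O(\nu w+\sqrt\eta)$. The lemma follows from \eqref{eq:M} and $w=|x|\sin\alpha$.
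\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

Let $\bar\chi:=1$ if $\M$ is Euclidean and $\bar\chi:=\chi$ otherwise, so that $\kappa\chi=\kappa\bar\chi$. Define
\[
\zeta(u):=\bar\chi u+\varepsilon/u .
\]
The first term controls the effect of curvature at scale $u$. The second controls the slack in Kantorovich's estimates. When both are small, Lemma~\ref{le:cone} applies.

\begin{proposition}\label{pr:fine}
Assume {\bf h5}. There is $\delta\in(0,1/2]$, depending only on $r_0$, $\kappa$ and $f'|_{[0,\bar t)}$, with the following property. If $p\in K(u)$, $d(p,q)\le\theta u$, $\theta\le\delta$ and $\zeta(u)\le\delta$, then there are $u'\in[u/3,2u/3]$ and $p'\in K(u')$ such that
\[
d(N(q),p')\le\big[(1+C\nu(u))\,\theta+C\zeta(u)^{1/8}\big]\,u' .
\]
\end{proposition}
\begin{proof}
Write $\zeta,\nu,\psi$ for $\zeta(u),\nu(u),\psi_u$. Since $u\le\zeta$ and $\varepsilon\le\zeta u$, we can make $u$, $\varepsilon$ and $\nu$ as small as needed by the choice of $\delta$. Let $\xi$ be a unit speed minimizing geodesic from $p_0$ to $p=\xi(a)$, prolonged beyond $p$, and let $e_0:=-\xi'(a)$. By Lemma~\ref{le:K}, $u\le\bar t-\varepsilon-u\le a\le\bar t-u$.

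\medskip\noindent\emph{Step 1: rescaled coordinates.}
Identify $T_{p_0}\M$ with $H:=T_p\M$ by transport along $\xi$. We call $x\in H$ the \emph{position} of the point $\exp_p(ux)$. Let $\hat X$ be the expression of $X$ in normal coordinates at $p$, and put
\[
F(x):=\frac{A^{-1}\hat X(ux)}{u\varphi'(u)},\qquad|x|\le3/4 .
\]
On $B(p,u)$ we have $\|\nabla X\|\le2\|A\|$ and $|X|\le4\|A\|u$. By Lemma~\ref{le:geo}~a), $\nabla X$ differs there from the ordinary derivative of $\hat X$ by $O(\kappa u^2\|A\|)$, and transports along minimizing geodesics are $I+O(\kappa u^2)$. Recall that $\varphi'(u)\ge u/\bar t$ and $\kappa\chi u\le\kappa\zeta$.

Let a curve $\hat\xi$ consist of $\xi|_{[0,a]}$ and at most two further minimizing geodesics with ends in $B(p,u)$, and let it end at the position $x$, $|x|\le3/4$. The above bounds show that at its endpoint
\begin{equation}\label{eq:chart}
\frac{X_{\hat\xi}}{u\varphi'(u)}=F(x)+O(\zeta),\qquad\frac{G_{\hat\xi}}{\varphi'(u)}=F'(x)+O(\zeta).
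\end{equation}
Similarly, suppose that a point with position $x$, $|x|\le3/4$, has a Newton step of length at most $3u$, with coordinate vector $\hat V$. Then the position $y$ of its Newton image satisfies
\begin{equation}\label{eq:newt}
y=x+\hat V/u+O(\kappa u^2),\qquad F(x)+F'(x)(y-x)=O(\zeta).
\end{equation}
For the second relation we also used $\|F'\|=O(\chi/u)$.

Let $|x|,|x'|\le3/4$ and $|x-x'|\le1/16$. The curve that follows $\xi$ to $p$, and then minimizing geodesics to the positions $x$ and $x'$, has length at most $\bar t-u/8$ and belongs to $\mathcal G_3(p_0,R)$. On $[0,\bar t-u/8]$ the slope of $f'$ is at most $(1+\nu)\varphi'(u)/u$, by Proposition~\ref{pr:maj} and convexity. So \eqref{eq:mc} and \eqref{eq:chart} give
\begin{equation}\label{eq:B1}
\|F'(x)-F'(x')\|\le(1+\nu)|x-x'|+O(\zeta).
\end{equation}
Dividing a segment into $24$ parts extends this to all $|x|,|x'|\le3/4$.

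The position $(s-1)e_0$ is that of $\xi(a+u-su)$, and $a+u-su\le\bar t-su$. Formula \eqref{eq:chart} applies to $\xi$ itself, since transports cancel along a retraced arc. So \eqref{eq:mc} and \eqref{eq:acc} give, for $1/4\le s\le s'\le7/4$,
\begin{equation}\label{eq:B2}
\begin{split}
\|F'((s'-1)e_0)-F'((s-1)e_0)\|&\le\psi'(s')-\psi'(s)+O(\zeta),\\
\ip{F'((s-1)e_0)z}{z}&\ge(\psi'(s)-O(\zeta))|z|^2 .
\end{split}
\end{equation}

\medskip\noindent\emph{Step 2: the Kantorovich sets follow $\xi$.}
Let $0<s\le1$, $p'\in K(su)$ and $d(p,p')\le(1-s)u$. We claim that the position $x'$ of $p'$ satisfies
\begin{equation}\label{eq:line}
x'=(s-1)e_0+O(\zeta^{1/2}).
\end{equation}
The point $\xi(a-u)$ has position $e_0$, and by Lemma~\ref{le:K},
\[
d(\xi(a-u),p')\ge d(p_0,p')-(a-u)\ge(2-s)u-\varepsilon .
\]
With $r:=1-s$, we thus have $|x'-e_0|\ge1+r-O(\zeta)$ and $|x'|\le r$. Hence $\ip{x'}{e_0}\le-r+O(\zeta)$, and $|x'+re_0|^2=O(\zeta)$, as claimed.

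\medskip\noindent\emph{Step 3: $F$ nearly equals its majorant along a line.}
Let $x^1,x^2$ be the positions of $N(p)\in K(s_1u)$ and $N^2(p)\in K(s_2u)$, where
\[
s_1=1-\psi(1)=\tfrac12+O(\nu),\qquad s_2=s_1-\psi(s_1)/\psi'(s_1)=\tfrac14+O(\nu).
\]
Put $e:=(x^1-x^2)/|x^1-x^2|$ and $b(s):=x^1+(s-s_1)e$. By \eqref{eq:line}, for $0\le s\le3/2$,
\[
|x^1-x^2|=\frac{\psi(s_1)}{\psi'(s_1)}+O(\zeta^{1/2}),\qquad e=e_0+O(\zeta^{1/2}),\qquad b(s)=(s-1)e_0+O(\zeta^{1/2}).
\]
In view of \eqref{eq:B1}, the estimates \eqref{eq:B2} hold for $s_1\le s\le s'\le3/2$ with $b(s),b(s')$ in place of $(s-1)e_0,(s'-1)e_0$, and with errors $O(\zeta^{1/2})$.

By \eqref{eq:res} with $r=1$ and \eqref{eq:chart}, $|F(x^1)|\le\psi(s_1)+O(\zeta)$. By \eqref{eq:newt},
\begin{equation}\label{eq:Fx1}
F(x^1)=|x^1-x^2|\,F'(x^1)e+O(\zeta).
\end{equation}
Therefore $|F'(x^1)e|\le\psi'(s_1)+O(\zeta^{1/2})$. For $s_1\le s\le3/2$ we now have
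\[
|F'(b(s))e|\le\psi'(s)+O(\zeta^{1/2}),\qquad\ip{F'(b(s))e}{e}\ge\psi'(s)-O(\zeta^{1/2}).
\]
Expanding the square of the norm shows that $F'(b(s))e=\psi'(s)e+O(\zeta^{1/4})$. Then \eqref{eq:Fx1} gives $F(x^1)=\psi(s_1)e+O(\zeta^{1/4})$, and integration gives $F(b(s))=\psi(s)e+O(\zeta^{1/4})$.

Since $b(s)=b(0)+se$, the map $F(b(0)+\cdot)$ satisfies \eqref{eq:A1}--\eqref{eq:A3} with $\eta=C\zeta^{1/4}$.

\medskip\noindent\emph{Step 4: the new base point.}
Let $b(0)+x$ and $b(0)+y$ be the positions of $q$ and $N(q)$. As $b(0)=-e+O(\zeta^{1/2})$, the angle $\alpha$ between $x$ and $e$ satisfies
\[
\sin\alpha\le|x-e|\le\theta+O(\zeta^{1/2}).
\]
We have $x^1=V(p)/u$. So, by \eqref{eq:z} and \eqref{eq:newt}, the position of $N(q)$ is $x^1+O(\theta+\zeta)$, and $y=e/2+O(\theta+\zeta+\nu)$. By \eqref{eq:newt} again, Lemma~\ref{le:cone} applies. The angle $\alpha'$ between $y$ and $e$ thus satisfies
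\[
\sin\alpha'\le(1+C\nu)\theta+C\zeta^{1/8}.
\]
Let $s:=|y|/\cos\alpha'$. Then $s\in[1/3,2/3]$ and $|y-se|=s\sin\alpha'$. By Lemma~\ref{le:K}, there is $p'\in K(su)$ with $d(p,p')\le(1-s)u$. Its position is $b(s)+O(\zeta^{1/2})$, by \eqref{eq:line}. Hence
\[
d(N(q),p')\le(1+\kappa u^2)\,u\,\big(s\sin\alpha'+O(\zeta^{1/2})\big),
\]
which proves the proposition with $u'=su$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

The assertion about $p_*$ was proved after \eqref{eq:acc}.

\medskip\noindent\emph{Item i).}
Write $q_0=\exp_{p_0}x$ with $a:=|x|=d(p_0,q_0)\le\rho$. Apply \eqref{eq:basic} with $p=p_0$, $u=\bar t$ and $b=a$. Then $G_1(x+P_x^{-1}V(q_0))=\int_0^1(G_1-G_r)x\,dr-X_0$, so
\[
|V(q_0)|\le a+\frac{af'(a)-f(a)+2f(0)}{|f'(a)|}=\frac{2f(0)-f(a)}{|f'(a)|}\le\frac{f(a)+\Gamma}{|f'(a)|}.
\]
Thus $q_0\in K(\bar t-a)$, and Lemma~\ref{le:K} gives \eqref{eq:lin}.

\medskip\noindent\emph{Items ii) and iii).}
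Let $\mathcal L:=\log(2+\min\{\bar\chi,1/\Gamma\})$. Fix $\vartheta\in(0,\delta]$, to be chosen below. We construct numbers $u_k$ and points $p_k\in K(u_k)$, starting from $u_0=\bar t$ and the given $p_0$. Put $\theta_k:=d(p_k,q_k)/u_k$. While $\theta_k\le\vartheta$ and $u_k>\varepsilon/12$, we make one of two kinds of step.
\begin{itemize}
\item If $\zeta(u_k)\le\vartheta^{16}$, take $u_{k+1}=u'$ and $p_{k+1}=p'$ from Proposition~\ref{pr:fine}. Put $b_k:=\zeta(u_k)^{1/8}$.
\item Otherwise take $u_{k+1}=u_k^+$ and $p_{k+1}=N(p_k)$, and use \eqref{eq:crude}. Put $b_k:=\vartheta^2$.
\end{itemize}
In both cases
\[
u_{k+1}\le\tfrac23u_k,\qquad\theta_{k+1}\le\big(1+C\nu(u_k)+Cu_k^2\big)\theta_k+Cb_k .
\]
By Proposition~\ref{pr:maj}~b), the product of the factors in parentheses is bounded by a constant.

In a step of the first kind, $b_k\le(\bar\chi u_k)^{1/8}+(\varepsilon/u_k)^{1/8}$, and each summand is at most $\vartheta^2$. The first summand decreases at least geometrically in $k$. The second is zero or increases at least geometrically. So these steps contribute $O(\vartheta^2)$ to $\sum b_k$, however many of them there are.

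In a step of the second kind, $u_k$ belongs to
\[
\big(\vartheta^{16}/(2\bar\chi),\,\bar t\,\big]\cup\big(\varepsilon/12,\,2\varepsilon\vartheta^{-16}\big),
\]
and also to $(\Gamma/12,\bar t]$. Hence there are $O(\mathcal L+\log(1/\vartheta))$ such steps.

It follows that, for a constant $C_1\ge1$, every $\theta_k$ that has been constructed satisfies
\[
\theta_k\le C_1\big[\theta_0+\vartheta^2\big(\mathcal L+\log(1/\vartheta)\big)\big].
\]
Choose $\vartheta=c_1/\mathcal L$. Since $\mathcal L\ge\log2$, a sufficiently small constant $c_1$ ensures $\vartheta\le\delta$ and $C_1\vartheta(\mathcal L+\log(1/\vartheta))\le1/2$. Suppose that
\[
d(p_0,q_0)\le\frac{c_1\bar t}{2C_1\mathcal L}.
\]
This covers a radius as in ii), because $\bar\chi\le\chi$. It also covers a radius as in iii), because there $\mathcal L\le\log3$. By induction, $\theta_k\le\vartheta$ throughout the construction. In particular, $q_k\in B(p_0,\bar t)$ and
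\[
d(q_k,p_*)\le2u_k\le2\bar t(2/3)^k .
\]

If the construction never stops, this proves \eqref{eq:lin}. Otherwise it stops at some $k\ge1$ with $u_k\le\varepsilon/12<u_{k-1}$. Then $q_k\in K(\varepsilon/2)$ by Lemma~\ref{le:step}. By Lemma~\ref{le:K}, all later iterates exist and lie in $B(p_0,\bar t)$, and
\[
d(q_{k+j},p_*)\le2^{-j}\varepsilon/2\le6\cdot2^{-j}u_{k-1}\le9\bar t(2/3)^{k+j}.
\]

\medskip\noindent\emph{Quadratic convergence.}
If $\Gamma>0$, then $t_*<\bar t$. Put $a_k:=d(p_0,q_k)$ and $d_k:=|V(q_k)|$. Then $\lim a_k\le t_*$ and $d_k\to0$, so $d(q_k,q_{k+1})=d_k$ for large $k$. For large $k$, \eqref{eq:basic} with $x=V(q_k)$ gives
\[
d_{k+1}\le\frac{d_k\int_0^1[f'(a_k+rd_k)-f'(a_k)]\,dr}{|f'(a_k+d_k)|}\le\frac{D^+f'(a_k+d_k)}{2|f'(a_k+d_k)|}\,d_k^2 .
\]
In particular $d(q_k,p_*)=(1+o(1))d_k$. As $D^+f'$ is nondecreasing and right continuous, \eqref{eq:quad} follows.\hfill$\Box$

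\section{Special cases}\label{sec:special}

\subsection{The Lipschitz condition}

\begin{theorem}\label{th:lip}
Let $\beta,L>0$, $R>1/L$ and $B(p_0,R)\subseteq\Omega$. Assume that $\|G_\xi(b)-G_\xi(a)\|\le L|b-a|$ along all $\xi\in\mathcal G_3(p_0,R)$, and that
\[
|A^{-1}X(p_0)|\le\beta,\qquad2\beta L\le1 .
\]
Then Newton's method converges to the unique zero of $X$ in $B[p_0,1/L]$ from every point of $B[p_0,c/\log(2+\chi)]$, where $c>0$ depends only on $\M$, $p_0$ and $L$. In Euclidean space it does so from every point of $B[p_0,c_0/L]$, where $c_0>0$ is absolute. The convergence is $Q$-quadratic if $2\beta L<1$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{th:main} with $f(t)=\beta-t+Lt^2/2$, whose derivative does not involve $\beta$. In the Euclidean case, first dilate so that $L=1$.
\end{proof}

The radius $c_0/L$ is optimal up to the constant, for every $\beta$. Indeed, for $X(x)=\beta-x+Lx^2/2$ on $\R$ and $p_0=0$, the iteration is undefined at $1/L$.

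The Euclidean statement is false for general norms. The next result determines the order of the best radius in Banach spaces. Its first part also gives an explicit radius in Euclidean space.

\begin{theorem}\label{th:ban}
Consider $C^1$ maps $X$ between Banach spaces such that $X'(p_0)$ is invertible, $X'(p_0)^{-1}X'$ is $L$-Lipschitz on $B(p_0,R)$ for some $R>1/L$, and $|X'(p_0)^{-1}X(p_0)|\le\beta$. Let $\Delta:=1-2\beta L\in[0,1)$.
\begin{itemize}
\item[a)] If $\Delta>0$, Newton's method converges to the unique zero in $B[p_0,1/L]$ whenever
\[
|q_0-p_0|\le\frac1{L\big(16+\frac32\log_2(1/\Delta)\big)} .
\]
\item[b)] There is an absolute constant $C$ with the following property. For each integer $n\ge1$ and each $\Delta\in[0,4^{-n}]$, there is such a map on $\R^2$ with the $\ell^1$ norm for which Newton's method breaks down from some $q_0$ with $|q_0-p_0|\le C/(Ln)$.
\end{itemize}
\end{theorem}
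\begin{proof}
We may assume that $L=1$.

a) Existence and uniqueness of $p_*$, and the bound $\varepsilon\ge\sqrt\Delta$, are part of the classical Kantorovich theorem. The proofs of Lemma~\ref{le:K} and of the assertions of Lemma~\ref{le:step} that precede \eqref{eq:crude} use only norm estimates. They therefore remain valid, with segments in place of geodesics.

Let $p_k:=N^k(p_0)\in K(2^{-k})$ and $\theta_k:=2^k|q_k-p_k|$. Here $\sigma(u)=u/2$ and $z=N(q)-N(p)$. As long as $\theta_k\le1/2$, \eqref{eq:z} gives
\[
\theta_{k+1}\le\frac{\theta_k(1+2\theta_k)}{1-\theta_k},\qquad\text{so that}\qquad\frac1{\theta_{k+1}}\ge\frac1{\theta_k}-3 .
\]
Let $n:=\lceil\log_2(12/\sqrt\Delta)\rceil$. The assumption gives $1/\theta_0\ge2+3n$, so $\theta_k\le1/2$ for $k\le n$. As $2^{-n}\le\varepsilon/12$, we get $q_n\in K(\varepsilon/2)$, and Lemma~\ref{le:K} applies.

b) Let $p_0=(1,0)$ and
\[
X(u,w)=\big((u^2-\Delta)/2,\ uw+g(w)\big),
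\]
where $g$ vanishes near $0$ and $|g''|\le1$. Then $X'(p_0)=I$ and $|X(p_0)|=\beta$. Column sums show that $X'$ is $1$-Lipschitz for the $\ell^1$ norm.

We prescribe an orbit and then choose $g$. Let $a\ge15$, and for indices up to $n$ define
\[
u_0=1,\qquad u_{k+1}=\frac{u_k^2+\Delta}{2u_k},\qquad\theta_k=\frac{a^2}{a+n-k},\qquad w_k=\theta_ku_k .
\]
For $k<n$ we have $u_k\ge2^{-k}$, hence $u_{k+1}\le\frac58u_k$ and $w_{k+1}\le\frac23w_k$. If $g'(w_k)=0$, Newton's iteration maps $(u_k,w_k)$ to $(u_{k+1},w_{k+1})$ exactly when $g(w_k)$ equals
\[
g_k:=w_k(u_k-u_{k+1})-u_kw_{k+1}=-w_kw_{k+1}/a^2-\theta_k\Delta .
\]
Since $\theta_k\Delta\le4^{k-n}(a+n-k)w_k^2/a^2\le w_k^2/a$, we have $|g_k|\le2w_k^2/a$.

Fix a smooth function $\phi$ supported in $(5/6,7/6)$ and equal to $1$ near $1$. Set
\[
g(w):=\sum_{k<n}g_k\,\phi(w/w_k)-u_n(w-w_n)\,\phi(w/w_n).
\]
The terms have disjoint supports and $u_n=w_n/a$. So $|g''|\le1$ when $a$ is a large absolute constant. The Newton sequence from $q_0=(1,w_0)$ reaches $(u_n,w_n)$, where $X'$ is singular because $u_n+g'(w_n)=0$. Finally, $|q_0-p_0|=w_0\le a^2/n$.
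\end{proof}

For example, if $1-2\beta L=10^{-6}$, item a) gives a radius larger than $1/(46L)$, while \cite{BF,FS12} give $2.5\cdot10^{-7}/L$. If $2\beta L=1$, item b) shows that no positive radius works for all maps of the $\ell^1$ plane.

\subsection{Smale's condition}

\begin{theorem}
There is an absolute constant $c_0>0$ with the following property. Let $X$ be an analytic map into $\R^n$, defined near $p_0\in\R^n$, with $A=X'(p_0)$ invertible. Let $\beta,\gamma>0$ satisfy, in the Euclidean norm,
\[
|A^{-1}X(p_0)|\le\beta,\qquad\|A^{-1}X^{(k)}(p_0)\|\le k!\,\gamma^{k-1}\quad(k\ge2),\qquad\beta\gamma\le3-2\sqrt2,
\]
and let the domain of $X$ contain $B(p_0,1/\gamma)$. Then, from every point of $B[p_0,c_0/\gamma]$, Newton's method converges to the unique zero of $X$ in $B[p_0,(1-1/\sqrt2)/\gamma]$.
\end{theorem}
\begin{proof}
Dilate so that $\gamma=1$, and let $f(t)=\beta-2t+t/(1-t)$ on $[0,1)$. The Taylor series gives $\|A^{-1}X''(x)\|\le f''(|x-p_0|)$. As $f''$ is increasing, integration along a curve gives \eqref{eq:mc}. Here $\bar t=1-1/\sqrt2$ and $\Gamma=3-2\sqrt2-\beta\ge0$, so Theorem~\ref{th:main}~iii) applies.
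\end{proof}

The corresponding radius in \cite{BF} is $(3-2\sqrt2-\beta\gamma)/(2\gamma)$.

\section{Final remarks}\label{sec:final}

We have not computed the constants in items ii) and iii) of Theorem~\ref{th:main}, and the proof would give very small values. Those items determine the order of the radius near the critical case. For numerical use, item i) and Theorem~\ref{th:ban}~a) are explicit. The best constant $c_0$ in Theorem~\ref{th:lip} is unknown to us.

The radius in item ii) depends on the geometry of $\M$ and on $\chi$, whereas the radii in \cite{BF} and in item i) do not. We do not know whether, on curved manifolds, there is a positive radius that depends on $f'$ alone.

\end{document}
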